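# EFFECTIVE SWITCHING POINTS AND EXACT LEAST SQUARES WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression with current status data, the profile least squares criterion is a step function of the regression parameter. With one covariate it can change only at the order $n^2$ switching points where two residuals exchange ranks. We determine at how many of them it does change. We assume that the censoring time and covariates have a density bounded away from zero and infinity on a compact convex set, that the event probabilities stay away from 0 and 1, and that the regression of status on residual is Lipschitz and uniformly increasing over the parameter set. The numbers of steps and of local minima are then asymptotic to explicit multiples of $n^{4/3}$. With a fixed number $d$ of covariates, the steps converge locally to a Poisson hyperplane process, and the expected numbers of plateaus and of local minima are $n^{4d/3}$ up to logarithmic factors. A deterministic algorithm finds the exact global minimizer with an expected $n^d$ arithmetic operations, again up to logarithmic factors. For one covariate this is nearly linear time.

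2020 Mathematics Subject Classification: 62N02, 62G08, 60G55, 68W40.

Key words and phrases: current status data, isotonic regression, switching point, Poisson hyperplane process, exact computation.

## 1. Introduction

In a current status study each subject is examined once, and the examination reveals only whether the event of interest has already taken place. Carcinogenicity experiments and cross-sectional surveys of infection are of this kind. Write $Y$ for the event time, $T$ for the censoring time and $Z\in\mathbb R^d$ for the covariate. We observe $n$ independent copies of $(T,\Delta,Z)$, where $\Delta=1\{Y\le T\}$, under the accelerated failure time model

$$Y=\beta_0'Z+\varepsilon. \tag{1}$$

The distribution function $F_0$ of $\varepsilon$ is unknown. The semiparametric least squares (SLS) estimator of Ma [14] minimizes

$$Q_n(\beta)=\min_F\sum_{i=1}^n\{\Delta_i-F(T_i-\beta'Z_i)\}^2, \tag{2}$$

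where $F$ ranges over distribution functions. Its likelihood counterpart goes back to Cosslett [5].

The criterion depends on $\beta$ only through the ranks of the residuals $T_i-\beta'Z_i$. For $d=1$, Ma [14, Section 3.1] calls a value of $\beta$ at which the ranks change a *switching point*, and puts the number of these at $n^\alpha$ with $1\le\alpha\le2$. For continuously distributed data there are of order $n^2$ of them, and in dimension $d$ there are of order $n^{2d}$ orderings (Cover [6]).

This count has served as the measure of the computational difficulty. Balabdaoui, Durot and Jankowski [2] study the same estimator in the monotone single index model. They describe exact computation by enumeration of the orderings, and give an exact algorithm for the case corresponding to $d=1$. They report knowing no efficient algorithm in general and suggest stochastic search. Ma [14] searches over a grid, and Groeneboom and Hendrickx [11] replace optimization by a score equation.

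An exchange of ranks need not alter the fit, however. Call a switching point *effective* if $Q_n$ changes there. In this article we (1) count the effective switching points and the local minima, (2) describe their local arrangement, and (3) use their scarcity to compute the SLS estimator exactly. Under the assumptions of Section 2.1 the exponent is $4/3$, and exact minimization takes about $n^d$ operations, the square root of the number of orderings.

The closest earlier results count the pieces of an isotonic fit for one fixed ordering. Meyer and Woodroofe [15] obtain an upper bound of order $n^{1/3}$. Groeneboom [10] finds the constant in the Brownian limit, and his constant reappears below. Rossellini, Barber, Ren and Soloff [17] study the worst case for binary responses. We know of no earlier count of the changes in the fit as the ordering moves.

Section 2 contains the assumptions and the limit theorems. Section 3 gives the algorithm, and Section 4 has concluding remarks. All proofs are in the Appendix.

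## 2. The Profile Least Squares Criterion

### 2.1. Setting and assumptions

The dimension $d$ is fixed. The parameter set $\mathbb B$ is a closed cube with sides parallel to the axes, and $\beta_0\in\mathbb B$. Put $U(\beta)=T-\beta'Z$. Let $G_\beta$, $g_\beta$ and $I_\beta$ be its distribution, density and support, and let

$$F_\beta(u)=P(\Delta=1\mid U(\beta)=u).$$

We make the following assumptions.

(A1) The density of $(T,Z)$ is supported on a compact convex set and is bounded away from 0 and $\infty$ there. The error $\varepsilon$ is independent of $(T,Z)$.

(A2) For some $\epsilon>0$, we have $\epsilon\le F_0\le1-\epsilon$ on $I_{\beta_0}$.

(A3) $F_\beta(u)$ is Lipschitz on $\{(\beta,u):\beta\in\mathbb B,\ u\in I_\beta\}$. Its derivative $f_\beta$ in $u$, which exists almost everywhere, is bounded below by a positive constant.

A monotonicity condition of the same kind as A3 is used in [11]. All three assumptions hold if $(T,Z)$ is uniform on a box, $\varepsilon$ is independent of it with a continuous positive density, and $\mathbb B$ meets no coordinate hyperplane.

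To check A3 in this example, note that for small $c>0$ the function $F_0(U(\beta_0))-cU(\beta)$ increases in each of the independent uniform summands of $U(\beta)$. By Efron's theorem [8], its conditional mean given their sum is nondecreasing, so $f_\beta\ge c$. Away from the ends of $I_\beta$, $F_\beta(u)$ is a ratio of Lipschitz functions with denominator bounded below. Near the ends it is an average over a simplex whose vertices are Lipschitz in $(\beta,u)$.

A point $\beta$ is *generic* if it lies on none of the switching hyperplanes $\{U_i(\beta)=U_j(\beta)\}$. Ties only add constraints in (2), so the minimum of $Q_n$ is attained at a generic point. The hyperplanes cut $\mathbb B$ into *cells*, and two cells are *neighbours* if they share a facet. Almost surely, the orderings in neighbouring cells differ by one exchange of adjacent ranks.

A *plateau* is a maximal collection of cells that is connected through neighbours and has a common value of $Q_n$. It is a *local minimum* if $Q_n$ is larger on all other cells neighbouring it. Let $\mathcal P_n$ and $\mathcal M_n$ be the numbers of plateaus and of local minima. For $d=1$ there are $\mathcal P_n-1$ effective switching points.

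### 2.2. Intensity calculation

At a generic $\beta$, let $\delta_1,\dots,\delta_n$ be the status indicators in increasing order of the residuals. The *diagram* consists of the points $(k,S_k)$, $0\le k\le n$, where $S_k=\delta_1+\dots+\delta_k$. The fitted values $\hat F_i$ are the slopes of its greatest convex minorant $\Gamma$.

Let $n_0$ be the number of zeros. Then $Q_n=n_0-\sum(1-\hat F_i)^2$ and $\min_k(S_k-pk)=-\sum(p-\hat F_i)_+$. Hence

$$Q_n(\beta)=n_0+2\int_0^1\min_k(S_k-pk)\,dp. \tag{3}$$

This is a form of the mixture representation of Schervish [18]. For $1\le k<n$, define

$$L_k=\max_{0\le j<k}\frac{\delta_{k-j}+\dots+\delta_{k-1}}{j+1},\qquad R_k=\min_{0\le j<n-k}\frac{1+\delta_{k+2}+\dots+\delta_{k+1+j}}{j+1}. \tag{4}$$

Call $k$ *pivotal* if $L_k<R_k$. This condition does not involve $\delta_k$ or $\delta_{k+1}$.

If $(\delta_k,\delta_{k+1})=(0,1)$, then $k$ is the unique minimizer in (3) exactly for $p\in(L_k,R_k)$. Changing the pair to $(1,0)$ raises $S_k$ by one and leaves the rest of the diagram alone. Thus *an exchange of ranks $k$ and $k+1$ changes $Q_n$ if and only if the two indicators differ and $k$ is pivotal. The order $(1,0)$ then gives the larger value.*

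To a pair of observations with $\Delta_i=0$ and $\Delta_j=1$, attach the mark

$$(s,z)=\big(n^{4/3}\{U_j(\beta)-U_i(\beta)\},\ Z_j-Z_i\big).$$

At the parameter $\beta+n^{-4/3}t$, this pair is in the order $(1,0)$ when $t'z>s$. Let $\Xi_{n,\beta}$ be the point process of the marks of the pairs with ranks $k,k+1$ at $\beta$ for which $k$ is pivotal and $\delta_k\ne\delta_{k+1}$.

Let $V=\arg\max_t\{W(t)-t^2\}$, where $W$ is two-sided Brownian motion. Put

$$w_\beta(u)=\kappa\left\{\frac{f_\beta(u)^2g_\beta(u)^4}{4F_\beta(u)(1-F_\beta(u))}\right\}^{1/3},\qquad \kappa=8EV^2\approx2.10848. \tag{5}$$

Under $P_{\beta,u}$, let $Z^0$ and $Z^1$ be independent, with $Z^j$ distributed as $Z$ given $U(\beta)=u$ and $\Delta=j$. Define a finite measure on $\mathbb R^d$ by

$$\nu_\beta(\cdot)=\int_{I_\beta}w_\beta(u)\,P_{\beta,u}(Z^1-Z^0\in\cdot)\,du. \tag{6}$$

For $d=1$, set $\lambda_\pm(\beta)=\int\max(\pm z,0)\,\nu_\beta(dz)$ and $\lambda=\lambda_++\lambda_-$.

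### 2.3. Asymptotic results

Throughout, $\|\cdot\|$ is the maximum norm, and $\tilde O$ suppresses a fixed power of $\log n$.

**Theorem 1 (Poisson limit).** *Assume A1–A3, and fix an interior point $\beta$ of $\mathbb B$.*

*(i) $\Xi_{n,\beta}$ converges in distribution to a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $ds\,\nu_\beta(dz)$.*

*(ii) For each $A$, the following holds with probability tending to one. Within $\|t\|\le A$, the function $t\mapsto Q_n(\beta+n^{-4/3}t)$ changes across a facet if and only if that facet lies in a hyperplane $\{t'z=s\}$ with $(s,z)\in\Xi_{n,\beta}$. It is then larger on the side $t'z>s$.*

*(iii) Consider the cells that can be reached from the cell of $\beta$ by moves between neighbours that never increase $Q_n$. Their union has diameter $O_p(n^{-4/3})$ and contains a local minimum.*

Thus descent through neighbouring cells stops almost at once from any fixed starting value, even one far from $\beta_0$.

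**Theorem 2 (Numbers of plateaus and local minima).** *Assume A1–A3.*

*(i) If $d=1$, then in $L_1$,*

$$\frac{\mathcal P_n}{n^{4/3}}\to\int_{\mathbb B}\lambda(\beta)\,d\beta,\qquad \frac{\mathcal M_n}{n^{4/3}}\to\int_{\mathbb B}\frac{\lambda_+(\beta)\lambda_-(\beta)}{\lambda(\beta)}\,d\beta.$$

*Both limits are positive and finite.*

*(ii) For every fixed $d$ there is $c>0$ such that, for large $n$,*

$$cn^{4d/3}\le E\mathcal M_n\le E\mathcal P_n=\tilde O(n^{4d/3}).$$

The exponent has a simple explanation. The fit has about $n^{1/3}$ jumps, and each rank takes part in about $n$ exchanges as $\beta$ moves along a line. At $\beta_0$ the variables $Z^0$ and $Z^1$ have the same law, so for $d=1$ the intensity of local minima there is exactly a quarter of the intensity of steps.

As an illustration, let $(T,Z)$ be uniform on $[0,1]^2$, with $\beta_0=1$ and standard logistic errors. Then

$$\lambda(\beta_0)=\frac{2\kappa}{3\cdot16^{1/3}}\int_0^1\frac{(1-u)^{7/3}}{\cosh^{2/3}(u/2)}\,du\approx0.166.$$

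The intensity of all switching points at $\beta_0$ is $n(n-1)/12$. The effective fraction is therefore asymptotically about $2n^{-2/3}$.

## 3. Exact Computation

### 3.1. Computational strategy

As in [14], a bound on $Z$ is taken as known. After an affine change of $\beta$ and a rescaling of the residuals, we may suppose that $\mathbb B=[0,1]^d$ and $|U_i(\beta)-U_i(b)|\le\|\beta-b\|$.

Let $\bar n$ be the least power of two with $\bar n\ge n$. The algorithm has stages $M=\bar n,\bar n/2,\dots,1$. At stage $M$ it keeps some *live* dyadic cubes of side $H=M/\bar n$. For each of them it keeps some *live blocks* of ranks, of the form $[jM,(j+1)M]\cap[0,n]$ with $0\le jM<n$. Initially $\mathbb B$ and $[0,n]$ are live.

Consider a live cube with lower corner $b$ and a live block $[k_1,k_2]$. Their *list* consists of the observations with

$$U_{(k_1)}(b)-2H\le U_i(b)\le U_{(k_2)}(b)+2H, \tag{7}$$

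where $U_{(k)}$ is the $k$th smallest residual and $U_{(0)}=U_{(1)}$. We also store the numbers of zeros and ones below this range. Steps 1–3 are repeated while $M>1$.

*Step 1 (Approximation).* Let $K$ be the power of two in $[\sqrt M,2\sqrt M)$. For each list put

$$h=\{H+U_{(k_2)}(b)-U_{(k_1)}(b)\}/K,\qquad \zeta=(d+1)h\log_2(2K).$$

Pass the affine functions $U_i$ of the list down the dyadic subcubes of sides $s=H,H/2,\dots,H/K$. In a subcube of side $s$, round the value of each function at the lower corner to $h\mathbb Z$ and its gradient to $(h/s)\mathbb Z^d$. Merge functions that coincide, keeping counts of zeros and ones. This adapts the fast approximate Radon transform of Brady [4].

In each of the $K^d$ smallest subcubes, retain only the corner values $\tilde U_i$. Cumulate the counts in the order of these values, starting from the stored counts, and interpolate linearly. This gives an approximate diagram $\tilde S$ on the block. Let $e$ be the largest number of observations whose values $\tilde U_i$ lie in one closed interval of length $2\zeta$, maximized over all lists and smallest subcubes of the stage.

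*Step 2 (Pruning).* For each smallest subcube, compute the greatest convex minorant $\tilde\Gamma$ of the approximate diagrams on the live blocks. Let $\tilde Q$ be (3) with $\tilde\Gamma$ in place of $S$. Discard a block of a cube if $\tilde S-\tilde\Gamma>2e$ throughout the block for all its smallest subcubes. If only the minimum is wanted, also discard a cube when all its values $\tilde Q$ exceed the least $\tilde Q$ of the stage by more than $4e$.

*Step 3 (Refinement).* Divide each remaining cube into $2^d$ cubes, and each remaining block into blocks of the next stage. Extract the new lists and counts from the old ones.

*Step 4 (Exact evaluation).* At $M=1$, construct in each live cube the arrangement of the switching hyperplanes of pairs that share a list. Traverse its cells, maintaining the exact $S_k$ on the live blocks, their convex minorant and $Q_n$.

### 3.2. Computational cost

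We count arithmetic operations, comparisons and roundings of real numbers at unit cost.

**Theorem 3 (Exact computation).** *For every data set with distinct points $(T_i,Z_i)$, the algorithm is exact in the following sense.*

*(i) If no cubes are discarded, it partitions $\mathbb B$ into convex polytopes, and returns for each the common value of $Q_n$ at its generic points.*

*(ii) If cubes are discarded as in Step 2, it returns $\min_{\mathbb B}Q_n$ and polytopes whose generic points are exactly the generic minimizers.*

*Under A1–A3, the expected cost is $\tilde O(n^{4d/3})$ in (i) and $\tilde O(n^d)$ in (ii).*

By Theorem 2, the cost in (i) is within logarithmic factors of the number of plateaus to be listed. For $d=1$, the cost in (ii) is within logarithmic factors of the cost of reading the data.

## 4. Concluding Remarks

The negative profile log likelihood equals

$$\int_0^1\frac{pn_0+\min_k(S_k-pk)}{p(1-p)}\,dp.$$

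It therefore changes across the same facets as $Q_n$, and in the same direction. Theorems 1 and 2 hold for it without alteration.

The exponent $4/3$ is a property of random data. Take $d=1$ and $n/2$ pairs of observations. Within each pair let the covariates be equal and the censoring times very close, with status 0 at the earlier time and 1 at the later. Arrange that all pairs cross one another at distinct points of $\mathbb B$. The indicators usually read $0101\ldots01$, but each crossing briefly produces $0011$ and lowers (3). This gives order $n^2$ effective switching points.

Discrete censoring times and discrete or unbounded covariates are outside A1. We have not optimized the logarithmic factors, and we make no claim about speed at moderate sample sizes. We do not know whether the exponent $d$ in Theorem 3(ii) can be reduced when $d\ge2$.

## Appendix

Assume A1–A3 and let $n$ be large. Put $N=n^{2/3}$ and $D=\lceil N\log n\rceil$. Positive constants $c,C$ may depend on the model and on quantities declared fixed. Write $p_k=F_\beta(U_{(k)}(\beta))$. For nonrandom $\beta$, the $\delta_k$ are independent Bernoulli$(p_k)$ variables given the residuals.

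By Brunn's concavity theorem, $g_\beta$ is within constant factors of the $d$th power of a concave function on $I_\beta$. Consequently

$$\sup_I g_\beta\le C\,G_\beta(I)/|I|\quad\text{for every interval }I\subset I_\beta. \tag{8}$$

**Definition (Near vertex).** The *vertices* of $\Gamma$ are $0$, $n$ and the points where its slope changes. An *edge* is the interval between two consecutive vertices. An index $k$ is an *$m$-vertex with slope* $p\in[0,1]$ if

$$S_j-S_k-p(j-k)\ge-m\quad\text{for all }j.$$

Such a $p$ exists if and only if $S_k-\Gamma(k)\le m$. By (4), a pivotal $k$ is a 1-vertex with every slope in $[L_k,R_k]$, whatever the values of $\delta_k,\delta_{k+1}$.

The Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1] give an event $\Omega_n$ on which

$$\big|\#\{i:(T_i,Z_i)\in E,\ \Delta_i=j\}-nP((T,Z)\in E,\ \Delta=j)\big|\le C\sqrt{nP(E)\log n}+C\log n \tag{9}$$

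for $j=0,1$ and all intersections $E$ of two half-spaces. By the choice of $C$, $P(\Omega_n^c)$ is smaller than any prescribed power of $1/n$. All counts and running times below are bounded by fixed powers of $n$, so $\Omega_n^c$ contributes $o(1)$ to their expectations.

**Technical tool 1 (Uniform estimates).** *On $\Omega_n$, the following hold for all generic $\beta,b\in\mathbb B$.*

*(a) $\ell p_{j+1}-C\sqrt{\ell\log n}\le S_{j+\ell}-S_j\le\ell p_{j+\ell}+C\sqrt{\ell\log n}$.*

*(b) If a diagram is within 2 of $S$ at every index, all edges of its minorant are shorter than $D$.*

*(c) Let $1\le M\le N$, $\|\beta-b\|\le M/n$ and $\rho=C\sqrt M\log n$. Every $m$-vertex at $\beta$ is within $\rho$ of an $(m+\rho)$-vertex at $b$.*

*(d) $Q_n(\beta)-Q_n(\beta_0)\ge cn\|\beta-\beta_0\|^2-Cn^{1/3}\log n$.*

**Proof.** Part (a) is trivial for $\ell\le\log n$. Otherwise apply (9) to the slab spanned by the $\ell$ residuals.

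For (b), take an edge of length $\ell\ge D$. The sum of its first $\lfloor\ell/3\rfloor$ indicators is at least that of its last $\lfloor\ell/3\rfloor$, minus 8. By (9) and A3, $p_k$ increases by at least $c\ell/n$ across the middle third. Thus (a) gives $c\ell^2/n\le C\sqrt{\ell\log n}$, contradicting $\ell\ge D$.

For (c), let $X_\beta(v)\in\mathbb R^2$ consist of the number of observations with $U_i(\beta)\le G_\beta^{-1}(v)$ and the number of ones among them. It runs through the diagram as $v$ increases, and its mean is $(nv,\ n\int_0^vF_\beta\circ G_\beta^{-1})$.

The quantiles at $\beta$ and $b$ differ by $O(M/n)$. So the corresponding half-spaces have a symmetric difference of probability $O(M/n)$, and by A3 the two integrands differ by $O(M/n)$. Since $DM/n\le C\sqrt M\log n$, (9) gives

$$X_\beta(v')-X_\beta(v)=X_b(v')-X_b(v)+O(\sqrt M\log n),\qquad |v'-v|\le CD/n.$$

Let $k$ be an $m$-vertex at $\beta$ with slope $p$. Choose $v$ such that $X_\beta(v)$ has first coordinate $k$, and let $k'$ be the first coordinate of $X_b(v)$. Then $|k-k'|\le\rho$ by (9). Let $X_b(v_1),X_b(v_2)$ be the diagram points at the ends of an edge at $b$ containing $k'$. By (b) and (9), $|v_i-v|\le CD/n$. Hence the linear form $(x_1,x_2)\mapsto x_2-px_1$ is at least $-m-\rho$ on both vectors $X_b(v_i)-X_b(v)$. A convex combination of these vectors is $(0,\Gamma(k')-S_{k'})$, evaluated at $b$. This proves (c).

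For (d), put $E_p=\{F_0(U(\beta_0))\le p\}$, $E=\{U(\beta)\le u\}$ and $q=P(E\triangle E_p)$. The mean of $(\Delta-p)(1_E-1_{E_p})$ is the integral of $|F_0(U(\beta_0))-p|$ over $E\triangle E_p$. It is at least $cq^2$, because $F_0(U(\beta_0))$ has a bounded density. By (9), the corresponding sample sum is at least

$$cnq^2-C\sqrt{nq\log n}-C\log n\ge\tfrac12cnq^2-Cn^{1/3}\log n.$$

For $p$ in a fixed interval, the boundary $\{U(\beta_0)=u_p\}$ passes through the middle of a fixed ball inside the support of $(T,Z)$. For these $p$ and a fixed ball $B_0\subset\mathbb R^d$,

$$q\ge c\int_{B_0}\min\{c,\ |u-u_p+(\beta-\beta_0)'z|\}\,dz\ge c\|\beta-\beta_0\|.$$

Minimize over $u$, integrate over $p$ and use (3). ∎

**Technical tool 2 (Ruin).** *Let $X_j$ be a walk from 0 with independent steps bounded by 1, with variances at least a fixed $v_0>0$ and means at most $\mu$ in absolute value. Let $1\le m\le a\le c/\mu$. Every bounded stopping time $\tau$ no later than the exit time from $[-m,a]$ satisfies $E\tau\le Cam$. Moreover, for all $m,K\ge1$,*

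$$P(X_j\ge-m\text{ for all }j\le K)\le Cm(K^{-1/2}+\mu). \tag{10}$$

**Proof.** Up to time $\tau$, the walk $Y=X+m+1$ lies in $[0,4a]$. Optional stopping gives

$$EY_\tau\le2m+\mu E\tau,\qquad (v_0-8a\mu)E\tau\le EY_\tau^2\le4aEY_\tau.$$

For small $c$ these imply $E\tau\le Cam$ and $P(X_\tau>a)\le Cm/a$. Stopping at the exit time or at $K$ bounds the probability in (10) by $Cm(1/a+a/K)$. Take $a=c/(K^{-1/2}+\mu)$. If this is less than $m$, then (10) is trivial. ∎

**Technical tool 3 (Near vertices).** *Let the $\delta_i$ be independent Bernoulli$(p_i)$, with $\epsilon\le p_1\le\dots\le p_n\le1-\epsilon$. Call $k$ $K$-regular if $K\le k\le n-K$ and $p_{k+K}-p_{k-K+1}\le K^{-1/2}$. Fix an integer $r\ge1$, and let $m\ge1$.*

*(a) For a $K$-regular $k$ and an integer $y\ge0$, the probability that $k$ is a 5-vertex with some slope satisfying $|p-p_k|\ge yK^{-1/2}$ is at most $CK^{-1}e^{-cy^2}$.*

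*(b) The probability that given $K$-regular indices $k_1<\dots<k_r$ are all $m$-vertices is at most*

$$\frac{(Cm^2\log n)^r}{K\prod_{j<r}\min(K,\ k_{j+1}-k_j)}.$$

*(c) The number of $m$-vertices has $L_r$ norm at most $Cm^2n^{1/3}\log^3n$.*

**Proof.** Being an $m$-vertex with slope $p$ requires two independent walks to stay at or above $-m$. One has steps $\delta_i-p$ and runs right from $k+1$. The other has steps $p-\delta_i$ and runs left from $k$.

For (a), consider slopes with $j\le\sqrt K(p-p_k)\le j+1$, where $j\ge0$. Using the largest such slope, (10) bounds the probability of the left event by $C(1+j)K^{-1/2}$. For $j\le1$, it bounds that of the right event by $CK^{-1/2}$.

For $j\ge2$, raise the first $K$ success probabilities on the right to $\bar p=p_{k+K}$, and lower the slope to $p^*=\bar p+\epsilon(j-1)/(2\sqrt K)\le1-\epsilon/2$. Both changes make survival more likely. On the event of survival for $K$ steps, the likelihood ratio of Bernoulli$(\bar p)$ to Bernoulli$(p^*)$ trials is at most $C\exp\{-2K(p^*-\bar p)^2\}$. Applying (10) under $p^*$ bounds the right probability by $CK^{-1/2}e^{-cj^2}$. Multiply the two bounds and sum over $j\ge y$. Slopes below $p_k$ are treated symmetrically.

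In (b) we may assume $m\le\sqrt K$, since otherwise the bound is trivial. The slope of an $m$-vertex $k$ is at most the mean of the next $K$ indicators plus $m/K$. It is at least the mean of the $K$ indicators ending at $k$, minus $m/K$. By Hoeffding's inequality, outside an event of probability $n^{-r}$, every possible slope of each $k_j$ is within $\omega=C\sqrt{(\log n)/K}$ of $p_{k_j}$.

In each of the $2r$ walks, use the most favourable slope in this range. Keep only the first $\lfloor\ell/2\rfloor$ steps, where $\ell$ is the smaller of $K$ and the distance to the next chosen index on that side ($\ell=K$ if there is none). The resulting events are independent. By (10), each has probability at most $Cm\sqrt{(\log n)/\ell}$. The product gives the stated bound, which also absorbs $n^{-r}$.

For (c), split the indices into $O(n^{1/3})$ runs of length at most $N$, on each of which $p_i$ varies by at most $N^{-1/2}$. Group the indices of a run dyadically by their distance to its nearer end. Apart from $O(1)$ indices, this gives $O(\log n)$ groups, each consisting of at most $K$ consecutive $K$-regular indices for some $K$. By (b), the number $X$ of $m$-vertices in a group satisfies $E\binom Xr\le(Cm^2\log^2n)^r$. So $\|X\|_r\le Cm^2\log^2n$, and Minkowski's inequality finishes the proof. ∎

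For the next tool, fix $\beta$ and drop it from the notation. Put $\sigma^2=F(1-F)$, and let $\partial(u)$ be the distance from $u$ to the nearer end of $I_\beta$. Insert two observations at residual $u$ into a sample of size $n-2$, and call their ranks $k,k+1$. Let $\pi_n(u)$ be the conditional probability, given the residuals, that $k$ is pivotal.

**Technical tool 4 (Probability of being pivotal).**

*(a) The probability that $k$ is a 5-vertex is at most*

$$\bar\pi_n(u)=C/\{1+ng(u)\min(\partial(u),n^{-1/3})\}.$$

*This remains true if the second inserted residual is anywhere to the right of $u$. Uniformly in $\beta$ and in Borel sets $J\subset I_\beta$,*

$$N\int_Jg\bar\pi_n\,du\le C|J|+Cn^{-1/3}\log n. \tag{11}$$

*(b) For almost every $u\in I_\beta$, $Ng(u)^2\sigma^2(u)\pi_n(u)\to w(u)$ in $L_1$.*

**Proof.** Put $y=\min(\partial(u),n^{-1/3})$ and $K=\lfloor cng(u)y\rfloor$, with $c$ small. Part (a) needs no argument where $K=0$. Otherwise, by (8), each of $[u-y,u]$ and $[u,u+y]$ contains at least $K$ sample residuals, except with probability $2e^{-cK}$. In that case $k$ is $K$-regular by A3, and Tool 3(a) gives the bound. Integration gives (11).

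For (b) we use the following published facts [12, Theorem 3.1 and Corollary 3.2]. The infimum of $W(t)+t^2+2yt$ over $t\ge0$ has a continuous distribution, and

$$\chi(y):=\lim_{\eta\downarrow0}\eta^{-1}P\{\eta+W(t)+t^2+2yt>0\text{ for all }t\ge0\}=e^{2y^3/3}\varphi(y).$$

Here $\int e^{isy}\varphi(y)\,dy=2^{1/3}/\mathrm{Ai}(i2^{-1/3}s)$, and $V$ has density $\varphi(y)\varphi(-y)/2$. Also, by [10, Lemma 2.1(iv)],

$$EV^2=\frac{2^{-2/3}}{6\pi}\int\frac{-is}{\mathrm{Ai}(is)^2}\,ds.$$

Fourier inversion gives $\int\varphi(-y)\varphi'(y)\,dy=12EV^2$. Hence

$$\tfrac12\int\chi(-y)\chi'(y)\,dy=2EV^2+6EV^2=\kappa. \tag{12}$$

Take $u$ such that $G'(u)=g(u)>0$, $F'(u)=f(u)$, and $q=F(u)$ is irrational. Almost every $u$ qualifies. Put $\gamma=f(u)/g(u)$. Let $q_1\le q_2\le\cdots$ be the success probabilities to the right of the inserted pair, and let $\xi_i$ be the corresponding indicators. By the law of large numbers,

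$$\sqrt N(q_{\lceil Nt\rceil}-q)\to\gamma t$$

in probability for each $t>0$, and the analogous statement holds on the left. Also $k$ is $\lfloor cN\rfloor$-regular except with exponentially small probability. By passing to subsequences, we may treat the success probabilities as deterministic with these properties.

Fix $x$ and put

$$p=q+x/\sqrt N,\qquad X_j=1-p+\sum_{i\le j}(\xi_i-p).$$

Then $R_k>p$ exactly when $X$ stays positive. For small $\eta>0$ let $a=\eta\sqrt N$. Let $\tau$ be the first $j$ with $X_j\le0$, or $X_j>a$, or $j\ge\sqrt\eta N$. Until then the steps have means $O(N^{-1/2})$, so Tool 2 gives $E\tau\le Ca$. Therefore

$$EX_\tau=1-p+O(\eta),\qquad P(0<X_\tau\le a)\le C\sqrt{\eta/N}.$$

The walk from $1-q$ with centred Bernoulli$(q)$ steps becomes negative almost surely. It never equals 0, because $q$ is irrational. Coupling a large fixed number of steps shows that $E(-X_\tau;X_\tau\le0)$ tends to the mean undershoot $\omega_+$ of that walk. With $A_+=1-q+\omega_+$, we obtain

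$$\eta\sqrt N\,P(X_\tau>a)=A_++O(\eta)+o(1).$$

Let $\Psi(\eta,x)$ be the probability that $\eta+\sigma W(t)+\gamma t^2/2-xt$ stays positive. By the monotonicity of the $q_i$ and the functional central limit theorem, the conditional probability of survival after an exit above $a$ lies between

$$\Psi(\eta,x)+o(1)\quad\text{and}\quad\Psi(\eta,x-\gamma\sqrt\eta)+o(1).$$

To justify the infinite horizon, note that for large $t_0$ the mean position after $j\ge t_0N$ further steps is at least $j/\sqrt N$. The Hájek–Rényi inequality then bounds the probability of ruin after $t_0N$ steps by $C/t_0$.

Put $\theta=(2\sigma/\gamma)^{2/3}$. Brownian scaling gives

$$\lim_{\eta\downarrow0}\frac{\Psi(\eta,x)}\eta=\chi_*(x):=\frac1{\sigma\sqrt\theta}\,\chi\Big(-\frac{x\sqrt\theta}{2\sigma}\Big).$$

Since $\Psi$ is monotone in $x$ and $\chi_*$ is continuous, letting $\eta\downarrow0$ proves the first of

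$$\sqrt N\,P(R_k>p)\to A_+\chi_*(x),\qquad \sqrt N\,P(L_k<p)\to A_-\chi_*(-x). \tag{13}$$

The second follows in the same way. There $A_-=q+\omega_-$, and $\omega_-$ is the mean undershoot of the walk from $q$ with the signs of the steps reversed.

Conditioning on the first step shows that $qA_+$ and $(1-q)A_-$ are the mean absolute descending and ascending ladder heights of the centred Bernoulli$(q)$ walk. For a centred walk of variance $\sigma^2$ that cannot return to 0, the Wiener–Hopf factorization gives $\sigma^2/2$ as the product of these means [9, Chapter XVIII]. Hence $A_+A_-=1/2$.

The variables $L_k$ and $R_k$ are independent. So (13) gives the vague limit of $N$ times the law of $\sqrt N(L_k-q,\ R_k-q)$, and this limit puts no mass on the diagonal. By Tool 3(a), the restrictions of these measures to $\{L_k<R_k\}$ are tight. Using $\chi(-\infty)=0$ and (12), we conclude that

$$N\pi_n(u)\to\frac1{2\sigma^2\theta}\int\chi(-y)\chi'(y)\,dy=\frac\kappa{\sigma^2\theta}=\frac{w}{g^2\sigma^2}.$$

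This proves convergence in probability. Convergence in $L_1$ follows because $N\pi_n(u)$ is bounded when $k$ is $\lfloor cN\rfloor$-regular, and the exceptional probability is $o(1/N)$. ∎

**Proof of Theorem 1.** Write $U_{(k)}=U_{(k)}(\beta)$, and fix $A'$ and $\eta>0$. Call an index $k\in\{1,\dots,n-1\}$

- *loose* if $U_{(k+1)}-U_{(k)}\le A'n^{-4/3}$;
- *active* if it is loose and a 5-vertex;
- *inner* if $\partial(U_{(k)})\ge\eta$.

*Separation of the active indices.* Summing over ordered pairs of observations and using (11), the expected number of active indices that are not inner is at most

$$Cn^2n^{-4/3}\int_{\partial(u)<\eta}g\bar\pi_n\,du\le C\eta+o(1), \tag{14}$$

where $C$ does not depend on $\eta$.

Any $r$ given indices are all loose with probability at most $Cn^{-r/3}$. Indeed, $g$ is bounded, and $r$ uniform spacings have joint density at most $n^r$. In particular, with probability tending to one there are no four consecutive loose indices.

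On $\Omega_n$ all inner indices are $\lfloor c_\eta N\rfloor$-regular. Regularity and looseness depend only on the residuals. So by Tool 3(b), the expected number of pairs of inner active indices at distance at most $3D$ is bounded by

$$C_\eta\,n\cdot n^{-2/3}\sum_{j\le3D}\frac{\log^2n}{N\min(N,j)}+o(1)=o(1). \tag{15}$$

Since $\eta$ is arbitrary in (14), with probability tending to one no two active indices are within $3D$ of each other.

*Part (ii).* Work on these two likely events and on $\Omega_n$. Take $A'$ so large that residuals more than $A'n^{-4/3}$ apart keep their order for $\|t\|\le A$. The loose indices join the observations into clusters of size at most four. Call an ordering *admissible* if it permutes observations only within clusters. Every ordering in the window is admissible.

An admissible diagram equals $S$ at the indices that are not loose, and is within 2 of $S$ elsewhere. Its vertices are therefore 4-vertices at $\beta$. So an exchange in the window that changes $Q_n$ occurs at a loose 4-vertex $k$. The indices $k\pm1$ are then 5-vertices and cannot be loose. Thus the exchanged observations are those of ranks $k,k+1$ at $\beta$.

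Now take any loose 4-vertex $k$ with $\delta_k\ne\delta_{k+1}$. Let $\Gamma^*$ be the minorant for any admissible ordering in which this pair reads $(1,0)$. In that ordering $k$ is not a vertex, and it is pivotal exactly when $S_{k-1}<\Gamma^*(k)$.

By Tool 1(b), the ends of the edge containing $k$ are within $D$ of $k$. They are 4-vertices at $\beta$, so they are not loose. Hence $\Gamma^*(k)$ equals the value at $k$ of the minorant of the points $(j,S_j)$ with $j$ not loose. Neither this value nor $S_{k-1}$ depends on the admissible ordering. So $k$ is pivotal either in all admissible orderings or in none.

Finally, a point of $\Xi_{n,\beta}$ whose hyperplane meets the window comes from a loose 1-vertex, to which this argument applies. This proves (ii).

*Part (i).* Let $E$ be a bounded Borel set of marks, and take $A'$ with $|s|\le A'$ on $E$. Let $I_k$ indicate that $k$ is inner, that $\delta_k\ne\delta_{k+1}$, that the mark lies in $E$, and that $L_k<R_k$ when (4) is restricted to $j\le D$. On $\Omega_n$ this restriction makes no difference, by Tool 1(b) and the description of pivotality through $\Gamma^*$.

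Given the residuals $\mathbf U$, the variable $I_k$ is independent of $\{I_l:|l-k|>3D\}$. By the Chen–Stein bound [1, Theorem 1], the conditional law of $\sum I_k$ is within $2(b_1+b_2)$ in total variation of the Poisson law with mean $\Lambda_n=\sum E(I_k\mid\mathbf U)$, where

$$b_1=\sum_{|k-l|\le3D}E(I_k\mid\mathbf U)E(I_l\mid\mathbf U),\qquad b_2=\sum_{0<|k-l|\le3D}E(I_kI_l\mid\mathbf U).$$

By (15), $Eb_2\to0$. By Tool 3(a),

$$Eb_1\le C_\eta N^{-2}(n^{2/3}+nDn^{-2/3})+o(1)\to0.$$

It remains to find the limit of $\Lambda_n$. For $u<v$ with $\partial(u)\ge\eta$, let $\psi_n(u,v)$ be the probability that two observations with these residuals have different indicators and a mark in $E$. Put $\psi_n=0$ otherwise. It vanishes unless $v-u\le A'n^{-4/3}$. Pivotality does not involve the indicators or covariates of the pair itself, so

$$\Lambda_n=\sum_k\psi_n(U_{(k)},U_{(k+1)})\,P(k\text{ is pivotal}\mid\mathbf U)+o_p(1).$$

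Put $\pi=w/(g^2\sigma^2)$, which is bounded where $\partial(u)\ge\eta$. Replacing the last probability by $\pi(U_{(k)})/N$ causes an $L_1$ error of at most

$$C\int_{\partial(u)\ge\eta}E|N\pi_n(u)-\pi(u)|\,du.$$

This tends to zero by Tool 4 and dominated convergence. Including the nonadjacent pairs adds $O(N^{-1}n^3n^{-8/3})=o(1)$ in mean. Thus

$$\Lambda_n=N^{-1}\sum_{i\ne j}\pi(U_i)\psi_n(U_i,U_j)+o_p(1).$$

This U-statistic has variance $O\{N^{-2}(n^2n^{-4/3}+n^3n^{-8/3})\}=o(1)$. In its mean, write the signed difference of the residuals as $n^{-4/3}s$. The densities involved are bounded and translation is continuous in $L_1$, so the mean tends to

$$\int_{\partial(u)\ge\eta}w(u)\int P_{\beta,u}\{(s,Z^1-Z^0)\in E\}\,ds\,du.$$

Let $\eta\downarrow0$ and use (14). Then $\Xi_{n,\beta}(E)$ has the asserted Poisson limit for every bounded Borel set $E$. The limiting process is simple, so convergence of these counts implies convergence of the processes [13, Theorem 16.16].

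*Part (iii).* By A1–A3, the support of $\nu_\beta$ contains a neighbourhood of 0. Choose $2d$ small balls in it, centred at a positive and a negative multiple of each coordinate vector. For large $s_0$, with limiting probability close to one, $\Xi_{n,\beta}$ has a point with $0<s<s_0$ and $z$ in each ball.

The corresponding inequalities $t'z\le s$ define a polytope that contains 0 and lies in $\|t\|\le Cs_0$. By (ii), every move out of this polytope increases $Q_n$. The reachable cells therefore lie inside it. They form a union of plateaus, and a lowest of these is a local minimum. ∎

**Proof of Theorem 2.** Let $d=1$. For a pair with $\Delta_i=0$ and $\Delta_j=1$, substitute $(T_i,T_j)=(u+\beta Z_i,\ u+\beta Z_j)$. The Jacobian is $|Z_j-Z_i|$, so

$$E(\mathcal P_n-1)=n(n-1)\int_{\mathbb B}\int_{I_\beta}g_\beta^2F_\beta(1-F_\beta)\,E_{\beta,u}|Z^1-Z^0|\;E\pi_{n,\beta}(u)\,du\,d\beta.$$

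Tool 4(b), with (11) for uniform integrability, gives $n^{-4/3}E\mathcal P_n\to\int\lambda$. The functions $\lambda_\pm$ are bounded, and they are positive because the support of $\nu_\beta$ contains a neighbourhood of 0.

For signs $a,b\in\{+,-\}$, let $X_n^{ab}$ count the pairs of consecutive steps of $Q_n$ with these signs. Let $Y_n(\beta)$ count those pairs that lie in $[\beta,\beta+An^{-4/3}]$. Then

$$n^{-4/3}X_n^{ab}\ge A^{-1}\int_{\mathbb B}Y_n(\beta)\,d\beta.$$

By Theorem 1, the rescaled upward and downward steps converge to independent Poisson processes with rates $\lambda_+(\beta)$ and $\lambda_-(\beta)$. So $Y_n(\beta)$ converges in law to the corresponding count $Y_A(\beta)$ on $[0,A]$. By the law of large numbers, $Y_A/A\to\lambda_a\lambda_b/\lambda$ as $A\to\infty$. Bounded convergence now gives

$$\limsup_nE\Big(\int_{\mathbb B}\frac{\lambda_a\lambda_b}\lambda-\frac{X_n^{ab}}{n^{4/3}}\Big)_+\le\int_{\mathbb B}E\Big(\frac{\lambda_a\lambda_b}\lambda-\frac{Y_A}A\Big)_+d\beta,$$

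and the right side tends to zero as $A\to\infty$.

The four integrals $\int\lambda_a\lambda_b/\lambda$ sum to $\int\lambda$, and the four counts sum to $\mathcal P_n+O(1)$. Convergence of the total mean therefore forces each $n^{-4/3}X_n^{ab}$ to converge in $L_1$ to its integral. Since $\mathcal M_n=X_n^{-+}+O(1)$, part (i) follows.

For general $d$, consider the set of $\beta\in\mathbb B$ such that some local minimum lies entirely within $An^{-4/3}$ of $\beta$. Its volume is at most $\mathcal M_n(2A)^dn^{-4d/3}$. By Theorem 1(iii) and Fatou's lemma, its expected volume exceeds $|\mathbb B|/2$ for some fixed $A$ and all large $n$. This gives the lower bound in (ii).

Each polytope in Theorem 3(i) lies within one plateau, up to its boundary. So the upper bound follows from that theorem, whose proof does not use Theorem 2. ∎

**Proof of Theorem 3.** *Correctness.* Order statistics of the residuals are 1-Lipschitz in $\beta$. Throughout the cube, observations below the range (7) therefore have rank less than $k_1$, and those above it have rank greater than $k_2$. So the list and the stored counts determine $S_k$ and $U_{(k)}$ on the block. The lower corner of a child cube is within $H/2$ of $b$, so each new list is contained in its parent list. This justifies Step 3.

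Each rounding in Step 1 moves a function by at most $(d+1)h/2$ on the current subcube. Passing to the corner of a smallest subcube costs at most $H/K\le h$. Hence $|\tilde U_i-U_i(\beta)|\le\zeta$ on that subcube.

Let $\beta$ be generic, let $k$ be in the block, and put $u=U_{(k)}(\beta)$. The first $k$ observations include all list members with $\tilde U_i<u-\zeta$ and none with $\tilde U_i>u+\zeta$. So $(k,S_k)$ lies coordinatewise between two cumulated points that differ by at most $e$ observations. It follows that $|\tilde S(k)-S_k|\le e$.

Suppose that every vertex at every generic point of a live cube lies in one of its live blocks, as is true initially. Then $|\tilde\Gamma-\Gamma|\le e$, and $|\tilde Q-Q_n|\le2e$ by (3). Step 2 therefore discards no block containing a vertex and no cube containing a generic minimizer. By induction, Step 4 is exact.

The same bounds give two further facts. A retained block contains a $4e$-vertex for some generic $\beta$ in its cube. In case (ii), a retained cube contains a generic $\beta$ with $Q_n(\beta)\le\min Q_n+8e$.

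*Size of the lists and of the error.* From now on we work on $\Omega_n$. Almost surely all dyadic corners are generic. By (9), each list has $O(M+\log n)$ members. We claim that

$$e\le C\sqrt M\log^2n. \tag{16}$$

It suffices to bound the number of list residuals in an interval of length $4\zeta$, at a generic $\beta$ in the cube. If $U_{(k_2)}(b)-U_{(k_1)}(b)\le4H$, then $n\zeta\le C\sqrt M\log n$, and (9) gives the bound.

Otherwise, let $I$ be the interval spanned by the list residuals at $\beta$. It has length at least $Kh/3$ and lies within $4H$ of $[U_{(k_1)}(\beta),U_{(k_2)}(\beta)]$. Thus $nG_\beta(I)\le C(M+\log n)$. By (8), $n\sup_Ig_\beta\le C(M+\log n)/(Kh)$, and (9) again gives (16).

*Number of blocks.* If $M>N$, there are only $O(n^{1/3})$ blocks. Let $M\le N$, and put $m=C\sqrt M\log^2n$ with $C$ large. By (16) and Tool 1(c), the number of blocks retained in a cube is at most $C\log n$ times the number of blocks containing an $m$-vertex at its corner $b$.

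At $b$, set aside the first two and last two blocks. Also set aside each block for which $p_i$ varies by more than $M^{-1/2}$ over that block and its two neighbours. This removes $O(\sqrt M)=O(n^{1/3})$ blocks. If $k$ is an $m$-vertex in any other block, convexity of $\Gamma$ and Tool 1(a) give, for $j\le M$,

$$(S-\Gamma)(k+j)+(S-\Gamma)(k-j)\le2m+S_{k+j}-2S_k+S_{k-j}\le3m.$$

So the whole block consists of $3m$-vertices. The number of retained blocks is therefore at most

$$C\log n\,\big(n^{1/3}+M^{-1}\#\{3m\text{-vertices at }b\}\big). \tag{17}$$

For every nonrandom corner $b$, Tool 3(c) shows that each fixed $L_r$ norm of (17) is $\tilde O(n^{1/3})$, uniformly in $b$ and $M$.

*Cost of Steps 1–3.* In a subcube of side $s$, the rounded functions of one list have $O(K)$ possible corner values and $O((1+s/h)^d)=O((Ks/H)^d)$ possible gradients. There are $(H/s)^d$ such subcubes, so each level handles $O(K^{d+1})$ merged functions. The approximate diagrams have $O(K)$ pieces per block and smallest subcube. Sorting, taking minorants and extracting lists add only logarithmic factors. The cost per live cube and block is thus

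$$\tilde O(M+K^{d+1})=\tilde O(M^d).$$

*Cost of Step 4.* A cube with $\ell$ live blocks has $\tilde O(\ell)$ hyperplanes. Their arrangement, with its incidences, can be built in time $\tilde O(\ell^d)$, by sorting for $d=1$ and by [7] for $d\ge2$. Crossing a hyperplane requires re-sorting $O(\log n)$ lists of size $O(\log n)$.

A planar convex hull can be maintained in balanced trees in time $O(\log^2n)$ per insertion or deletion [16]. We have

$$Q_n=n-n_0-\sum_{\text{edges}}(\text{rise})^2/(\text{length}),$$

and this sum can be stored in the same trees. A depth-first traversal of the cells therefore costs $\tilde O(\ell^d)$. By (17), the expected cost per cube is $\tilde O(n^{d/3})$.

*Total cost.* In case (i) there are $O((n/M)^d)$ cubes at stage $M$. Each stage with $M>1$ has expected cost $\tilde O(n^{d+1/3})$, and Step 4 has expected cost $\tilde O(n^{4d/3})$. There are $O(\log n)$ stages and $d+1/3\le4d/3$, so (i) follows.

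In case (ii), Tool 1(d) and (16) show that every retained cube meets a ball about $\beta_0$ of nonrandom radius $\tilde O(M^{1/4}n^{-1/2}+n^{-1/3})$. The live cubes therefore belong to a nonrandom family of $\tilde O(1+(N/M)^d)$ cubes.

A stage with $M>N$ costs $\tilde O((n/M)M^d)=\tilde O(n^d)$. A stage with $1<M\le N$ has expected cost $\tilde O(N^dn^{1/3})=\tilde O(n^d)$. Step 4 has expected cost $\tilde O(N^dn^{d/3})=\tilde O(n^d)$. ∎
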